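\documentclass[11pt]{article}
\usepackage{fullpage,enumerate,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\mes{\mathcal{P}}
\def\d{\mathrm{d}}
\def\dv{\operatorname{div}}
\def\dist{\operatorname{dist}}

\title{Pure equilibria in first-order mean field games:\\ the critical exponents $1/3$ and $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much H\"older regularity of the population density forces an equilibrium of a first-order mean field game to be in pure strategies. For $C^1$ couplings and a quadratic Lagrangian, the critical exponent is $1/3$ if the density is positive and $1/2$ if it may vanish. At or above these exponents the equilibrium is pure; below them we construct monotone games with no pure equilibrium. We obtain the sharp thresholds for all $C^{1,\alpha}$ couplings, by means of a sharp uniqueness theorem for the trajectories of H\"older gradient fields.
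\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFGs), due to Lasry, Lions \cite{LL} and Huang, Malham\'e, Caines \cite{HMC}, describe a continuum of players who interact through their distribution. In the basic first-order model, the player located at $x$ selects a path $\gamma$ with $\gamma_0=x$ and pays
$$\int_0^1\Big(\tfrac12|\dot\gamma_t|^2+f(t,\gamma_t,m_t)\Big)\d t+g(\gamma_1,m_1),$$
where $m_t$ is the distribution of the population at time $t$. At equilibrium, the value function $u$ and the distribution solve
$$-\partial_tu+\tfrac12|\nabla u|^2=f(t,x,m_t),\qquad \partial_tm-\dv(m\nabla u)=0.$$

Hadikhanloo \cite{Had} treats such a model as an anonymous game whose players are labelled by their initial positions. A Nash equilibrium is then \emph{pure}: it assigns a single path to each player. His results on existence, uniqueness and learning rest on the \emph{unique minimiser condition}, by which almost every player has only one best response. In \cite[Section 5]{Had} this condition is deduced from the Euler--Lagrange equation, for couplings of class $C^1$ in space. For such couplings, however, the equation $\ddot\gamma=\nabla f$ has a merely continuous right-hand side, and its solutions may branch. Can branching force the whole population to randomise? And can an observer who sees only the density $m$ rule this out?

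We answer both questions. Suppose that $f$ is $C^{1,\alpha}$ in space, $0\le\alpha<1$, and that the density of an equilibrium is $C^\beta$ in space. Then the equilibrium is pure provided that
$$\alpha+3\beta\ge1\ \text{ if the density is positive},\qquad \alpha+2\beta\ge1\ \text{ in general}.$$
Both conditions are optimal in every dimension $d\ge2$. When one fails, there is a monotone game whose equilibrium density lies in the corresponding class and which has no pure equilibrium. So for $C^1$ couplings and positive densities the threshold is $1/3$, as in Onsager's conjecture, and the critical case is settled as well. The examples also show that the existence statement for MFGs in \cite{Had} needs stronger assumptions. The general theorems of that paper, which take the unique minimiser condition as a hypothesis, are not affected.

Purity is known when $m_0$ is absolutely continuous and the couplings are bounded in $C^2$; see Cardaliaguet \cite{Car}, Cardaliaguet, Hadikhanloo \cite{CH} and Fischer, Silva \cite{FS}. Under weaker assumptions one works with measures on paths, as in \cite{FS}. The parallel theorem in optimal transport, the existence of optimal maps for action costs (Bernard, Buffoni \cite{BB}), also assumes a $C^2$ Lagrangian. We know of no earlier criterion in which H\"older continuity of the density replaces second derivatives of the cost.

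The main tool concerns ordinary differential equations. We prove that a $C^\sigma$ \emph{gradient} field which transports a positive $C^\beta$ density has unique trajectories if $\sigma+\beta\ge1$, and that this fails if $\sigma+\beta<1$. Unlike the theory of DiPerna, Lions \cite{DL} and Ambrosio \cite{Amb}, this asks for no derivative of the field and applies to every initial point. The gradient structure is essential. Divergence-free fields transport a constant density, yet their trajectories can be non-unique on a set of positive measure at every H\"older exponent below one (Kumar \cite{Kum}, Colombo, Kumar \cite{CK}). Uniqueness below the Lipschitz class has also been obtained from irregular perturbations (Catellier, Gubinelli \cite{CG}) and from randomness of the field (Colombo, Hess-Childs, Rowan \cite{CHR}). Here the cancellation comes from conservation of mass.

The idea is as follows. A gradient field is determined by its divergence, and the divergence is the rate at which the density changes along the flow. If the density is H\"older, the small scales of the field must therefore oscillate quickly in time, and their effect averages out. We quantify this by a commutator estimate in the manner of Constantin, E, Titi \cite{CET}, used along coarse-scale trajectories as in Isett \cite{Ise}. For the examples we use the mechanism of Depauw \cite{Dep}, in which a random sign emerges from infinitely small scales. The work is to realise it by gradient fields at the lowest possible cost in regularity. For positive densities we do so through the Stokes drift \cite{Sto} of small, fast compression waves.

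Section 2 presents the model and the two main theorems. Section 3 proves the uniqueness theorem for gradient fields, and Section 4 applies it to MFGs. Section 5 constructs the examples and draws the consequences for learning. The Appendix contains an auxiliary construction.

\section{First Order Mean Field Games}

\subsection{Model}

Let $\Omega$ be $\R^d$ or $\T^d=\R^d/\Z^d$. On the torus, local computations are made on lifts to $\R^d$. Fix $\alpha\in[0,1)$ and $\beta\in(0,1)$. For a $C^1$ function $h$ put
$$\|h\|_{1,\alpha}=\|h\|_\infty+\|\nabla h\|_\infty+\sup_{x\ne y}\frac{|\nabla h(x)-\nabla h(y)|}{|x-y|^\alpha},$$
so that $\alpha=0$ corresponds to the class $C^1$. All H\"older and $C^k$ norms refer to the space variable. We work under the following conditions $(*)$:
\begin{enumerate}[i.]
\item $m_0\in\mes(\Omega)$ is compactly supported;
\item $f:[0,1]\times\Omega\times\mes(\Omega)\to\R$ and $g:\Omega\times\mes(\Omega)\to\R$ are continuous, and the norms $\|f(t,\cdot,\mu)\|_{1,\alpha}$ and $\|g(\cdot,\mu)\|_{1,0}$ are bounded uniformly in $(t,\mu)$.
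\end{enumerate}
Let $V=C^0([0,1],\Omega)$ with the uniform distance $\d_V$, and let $e_t(\gamma)=\gamma_t$. The action set of player $x$ is $A_x=\{\gamma\in H^1([0,1],\Omega):\gamma_0=x\}$. Against $\eta\in\mes(V)$ the cost is
$$J(\gamma,\eta)=\int_0^1\Big(\tfrac12|\dot\gamma_t|^2+f(t,\gamma_t,e_t\sharp\eta)\Big)\d t+g(\gamma_1,e_1\sharp\eta).$$
A path $\gamma$ is a \emph{best response} to $\eta$ if it minimises $J(\cdot,\eta)$ on $A_{\gamma_0}$. The game is \emph{monotone} if $\int(f(t,\cdot,\mu)-f(t,\cdot,\mu'))\,\d(\mu-\mu')\ge0$ for all $t,\mu,\mu'$, and likewise for $g$.

\subsection{Nash Equilibria}

\begin{definition}
A measure $\eta\in\mes(V)$ is an equilibrium if $e_0\sharp\eta=m_0$ and $\eta$-almost every path is a best response to $\eta$. It is pure if $\eta=\Psi\sharp m_0$ for a profile $\Psi$, that is, a measurable map with $\Psi(x)\in A_x$. It has a $C^\beta$ density if $e_t\sharp\eta=m(t,x)\,\d x$ for all $t$, with $\sup_t\|m(t,\cdot)\|_{C^\beta}<\infty$.
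\end{definition}

The Nash equilibria of \cite{Had} are the pure ones. A $C^\beta$ density is jointly continuous, because $t\mapsto e_t\sharp\eta$ is weakly continuous.

\begin{theorem}\label{T:pure}
Assume $(*)$ and let $\eta$ be an equilibrium with a $C^\beta$ density $m$. Suppose that either
\begin{enumerate}[(a)]
\item $\alpha+3\beta\ge1$, $\Omega=\T^d$ and $m>0$, or
\item $\alpha+2\beta\ge1$.
\end{enumerate}
Then $m_0$-almost every player has a unique best response to $\eta$. In particular $\eta$ is pure.
\end{theorem}

\begin{theorem}\label{T:mixed}
Let $d\ge2$.
\begin{enumerate}[(a)]
\item If $\alpha+3\beta<1$, there is a monotone game on $\T^d$ satisfying $(*)$, with $m_0$ uniform, which has exactly one equilibrium. This equilibrium has a $C^\beta$ density with $\frac12\le m\le2$, and it is not pure.
\item If $\alpha+2\beta<1$, there is a monotone game on $\R^d$ satisfying $(*)$ which has equilibria, all with the same $C^\beta$ density, and none of them is pure.
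\end{enumerate}
In both games, for each equilibrium $\eta$ there is a measurable $\Theta:V\to\{-1,1\}$ with $\E_\eta[\Theta\mid\gamma_0]=0$. Thus almost every player gives probability at most $1/2$ to each path.
\end{theorem}

We shall use some standard facts from the calculus of variations \cite{CS}. Fix an equilibrium $\eta$, put $F(t,x)=f(t,x,e_t\sharp\eta)$, and let $u$ be the value function. Best responses exist and satisfy
$$\ddot\gamma_t=\nabla F(t,\gamma_t),\qquad \dot\gamma_1=-\nabla g(\gamma_1,e_1\sharp\eta).$$
So they are $C^1$, with speed at most $\|\nabla f\|_\infty+\|\nabla g\|_\infty$. The function $u$ is Lipschitz, and at its points of differentiability in $(0,1)\times\Omega$,
\begin{equation}\label{HJ}
-\partial_tu+\tfrac12|\nabla u|^2=F.
\end{equation}
Set $v=-\nabla u$ where the spatial gradient exists, and $v=0$ elsewhere. Along a best response, $\frac{\d}{\d t}u(t,\gamma_t)=-\frac12|\dot\gamma_t|^2-F(t,\gamma_t)$. Combining this with \eqref{HJ} and completing the square gives
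\begin{equation}\label{feedback}
\dot\gamma_t=v(t,\gamma_t)\quad\text{whenever $0<t<1$ and $u$ is differentiable at $(t,\gamma_t)$}.
\end{equation}
If $\eta$ has a density $m$, Rademacher's theorem shows that \eqref{feedback} applies for $\d t\otimes\eta$-almost every $(t,\gamma)$. Hence, in the sense of distributions,
\begin{equation}\label{CE}
\partial_tm+\dv(mv)=0.
\end{equation}

\section{Trajectories of Gradient Fields}

\subsection{Preliminaries}

Let $O$ be relatively open in $[0,1]\times\R^d$. A \emph{cylinder} is a set $I\times B\subset O$, with $I$ a compact interval and $B$ a closed ball. For $0<s<1$, let $C^s_x(O)$ be the class of continuous functions which satisfy $|h(t,x)-h(t,y)|\le C|x-y|^s$ on each cylinder. Let $C^0_x(O)$ be the class of locally bounded Borel functions. In this section we assume, for some $s\in[0,1)$:
\begin{itemize}
\item[$(\mathbf H_s)$] $v\in C^s_x(O)$, each $v(t,\cdot)$ is locally a gradient, $m\in C^\beta_x(O)$ is positive, and \eqref{CE} holds.
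\end{itemize}

A \emph{kernel} is a smooth function $H$ supported in the open unit ball, and $H_r=r^{-d}H(\cdot/r)$. Convolutions are in space. Fix a radial kernel $\chi\ge0$ of integral one. The function $\chi_{1/2}-\chi$ is radial with zero mean, so by Newton's theorem it equals $\Delta\zeta$ for a kernel $\zeta$. Put
$$r_j=2^{-j},\qquad v_j=\chi_{r_{j+1}}*v-\chi_{r_j}*v.$$
Since $\Delta v=\nabla\dv v$ for a gradient field,
\begin{equation}\label{LP}
v_j=r_j\,(\nabla\zeta)_{r_j}*\dv v,\qquad Dv_j=(D^2\zeta)_{r_j}*\dv v.
\end{equation}
The entries of $\nabla\zeta$ and $D^2\zeta$ have zero mean. For any kernel $H$ we have locally
\begin{equation}\label{trivial}
|H_r*Dv|\le Cr^{s-1}.
\end{equation}
The next lemma improves this bound by a factor $r^\beta$ for the divergence, up to a time derivative.

\begin{lemma}\label{L:osc}
Assume $(\mathbf H_s)$. Fix a cylinder $I\times B$, a kernel $H$ with zero mean, and $\Lambda>0$. Let $0<r\le1$, and let $X$ be a Lipschitz curve on a subinterval of $I$ with $B(X_t,r)\subset B$ and $|\dot X_t-v(t,X_t)|\le\Lambda r^s$. Then for almost every $t$,
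$$(H_r*\dv v)(t,X_t)=\dot a(t)+e(t),\qquad |a|\le Cr^\beta,\quad |e|\le Cr^{s+\beta-1},$$
where $a$ is Lipschitz and $C$ does not depend on $r$ or $X$.
\end{lemma}

\begin{proof}
Let $\mu(t)=(\chi_r*m)(t,X_t)$. It is bounded above and away from zero, and $m(t,\cdot)=\mu(t)+O(r^\beta)$ on $B(X_t,r)$. On that ball we also have $\dot X_t-v(t,\cdot)=O(r^s)$. For any kernel $G$, equation \eqref{CE} therefore gives
\begin{align*}
\frac{\d}{\d t}(G_r*m)(t,X_t)&=\int\nabla (G_r)(X_t-y)\cdot\big(\dot X_t-v(t,y)\big)\,m(t,y)\,\d y\\
&=-\mu(t)\,(G_r*\dv v)(t,X_t)+O(r^{s+\beta-1}).
\end{align*}
Taking $G=\chi$ yields $|\dot\mu|\le Cr^{s-1}$. Set $a=-(H_r*m)(t,X_t)/\mu$. Since $H$ has zero mean, $|a|\le Cr^\beta$. Taking $G=H$ yields
$$\dot a=(H_r*\dv v)(t,X_t)+O(r^{s+\beta-1})-a\dot\mu/\mu,$$
and the last term is also $O(r^{s+\beta-1})$.
\end{proof}

\subsection{Uniqueness Result}

A \emph{trajectory} of a continuous field $v$ is a solution of $\dot x_t=v(t,x_t)$.

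\begin{theorem}\label{T:ode}
Assume $(\mathbf H_\sigma)$ with $0<\sigma<1$ and $\sigma+\beta\ge1$. If two trajectories of $v$, defined on the same interval and with graphs in $O$, agree at one time, then they agree at all times.
\end{theorem}

We shall show that the distance between two trajectories needs a time at least $c/n$ to grow from $2^{-n-1}$ to $2^{-n}$. To do so we remove the oscillating terms by one change of variable for each scale, starting from the finest.

\begin{proof}
Lowering $\beta$, we may assume $\sigma+\beta=1$. Let the trajectories $x,y$ agree at $t_*$, and put $z=y-x$. It suffices to prove that $z=0$ near $t_*$. Fix a cylinder which is a relative neighbourhood of $(t_*,x_{t_*})$, and shorten its time interval so that both curves stay in the concentric ball of half the radius. Let $j_0$ be large, let $n>j_0$ and $\varepsilon=r_n$, and consider a time interval on which $|z|\le\varepsilon$.

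\emph{Scales above $\varepsilon$.} For $j_0\le j\le n$ put
$$B_j(t)=\int_0^1D(\chi_{r_j}*v)(t,x_t+\theta z_t)\,\d\theta.$$
By \eqref{trivial}, $|B_j|\le Cr_j^{-\beta}$. Each curve $X=x+\theta z$ satisfies $|\dot X-v(t,X)|\le C\varepsilon^\sigma\le Cr_j^\sigma$. Applying \eqref{LP} and Lemma \ref{L:osc}, and integrating in $\theta$, we get
\begin{equation}\label{BUE}
B_{j+1}-B_j=\dot U_j+E_j,\qquad |U_j|\le Cr_j^\beta,\quad |E_j|\le C\qquad(j_0\le j<n).
\end{equation}

\emph{Scales below $\varepsilon$.} Apply \eqref{LP} and Lemma \ref{L:osc} to the curves $x$ and $y$ themselves. For $j\ge n$,
$$v_j(t,y_t)-v_j(t,x_t)=\dot w_j+\epsilon_j,\qquad |w_j|\le Cr_j^{1+\beta},\quad|\epsilon_j|\le Cr_j,\quad |\dot w_j|\le Cr_j^\sigma.$$
These bounds are summable, and $v=\chi_\varepsilon*v+\sum_{j\ge n}v_j$. Hence
\begin{equation}\label{zdot}
\dot z=B_nz+\dot w+e,\qquad |w|\le C\varepsilon^{1+\beta},\quad|e|\le C\varepsilon.
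\end{equation}

\emph{Change of variable.} So far the constants do not depend on $j_0$ or $n$. Fix $j_0$ so large that the bound in \eqref{BUE} implies $\prod_{j}(1+|U_j|)\le17/16$. Define
$$Q_{j_0}=\mathrm{Id},\qquad Q_{j+1}=Q_j(\mathrm{Id}-U_j),\qquad R_j=\dot Q_j+Q_jB_j.$$
Then $|Q_j-\mathrm{Id}|\le1/16$, and a direct computation using \eqref{BUE} gives
$$R_{j+1}=R_j(\mathrm{Id}-U_j)+Q_j\big(E_j+B_jU_j-U_jB_{j+1}\big).$$
The last bracket is bounded uniformly in $j$, and $R_{j_0}=B_{j_0}$ is bounded independently of $n$. Therefore $|R_n|\le Cn$. Put $\xi=Q_n(z-w)$. By \eqref{zdot},
$$\dot\xi=R_n(z-w)+Q_n(B_nw+e),\qquad\text{so}\qquad|\dot\xi|\le Cn\varepsilon.$$
Moreover $|\xi-z|\le\varepsilon/8$ for large $n$. If $|z|$ equals $\varepsilon/2$ at one end of the interval and $\varepsilon$ at the other, then $\xi$ changes by at least $\varepsilon/4$. The interval then has length at least $c/n$.

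Suppose that $z$ does not vanish identically to the right of $t_*$. For large $n$, let $t_n$ be the first time after $t_*$ at which $|z|=r_n$. We have shown that $t_n-t_{n+1}\ge c/n$, which is impossible since $\sum1/n=\infty$. The same argument applies to the left of $t_*$.
\end{proof}

\section{Application to First Order Mean Field Games}

Throughout this section $(*)$ holds, $\eta$ is an equilibrium with a $C^\beta$ density $m$, and $O=\{m>0\}$. We first show that Theorem \ref{T:ode} applies in $O$. We then show that almost no player leaves $O$ when $\alpha+2\beta\ge1$.

\subsection{Regularity Where the Density Is Positive}

\begin{lemma}\label{L:reg}
If $\alpha+3\beta\ge1$, then $u$ is $C^1$ in $O$ and $v\in C_x^{(2+\alpha)/3}(O)$.
\end{lemma}

\begin{proof}
We may assume $\beta=(1-\alpha)/3$. We claim that
\begin{equation}\label{boot}
v\in C^s_x(O)\ \text{ and }\ 0\le s\le\tfrac{1+\alpha}2\quad\Longrightarrow\quad v\in C_x^{s+\beta/2}(O).
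\end{equation}
Since $v$ is bounded, finitely many applications give the exponent $\frac{1+\alpha}2$, and one more gives $\frac{1+\alpha+\beta}2=\frac{2+\alpha}3$. By \eqref{HJ}, the weak derivatives of $u$ are then continuous in $O$, which proves the lemma.

To prove \eqref{boot}, let $(t_0,x_0)$ range over a small neighbourhood of a point of $O$. Let $r$ be small and let $H$ be a kernel with zero mean. Put $\tau=r^{1-s+\beta/2}$. Let $X$ be the trajectory of $\chi_r*v$ through $(t_0,x_0)$, on an interval $I'\subset[0,1]$ of length $\tau$ containing $t_0$. As $v$ is bounded and $\tau\to0$ with $r$, Lemma \ref{L:osc} applies in a fixed cylinder. So $q(t)=(H_r*\dv v)(t,X_t)$ satisfies
\begin{equation}\label{mean}
\Big|\frac1\tau\int_{I'}q\,\d t\Big|\le C\big(r^\beta/\tau+r^{s+\beta-1}\big).
\end{equation}
On the other hand $q(t)=-(\Delta (H_r)*u)(t,X_t)$. By \eqref{HJ},
$$\dot q(t)=-\int\Delta (H_r)(X_t-y)\Big(\tfrac12|v(t,y)-\dot X_t|^2-\tfrac12|\dot X_t|^2-F(t,y)\Big)\d y.$$
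Since $\Delta(H_r)$ annihilates affine functions, $|\dot q|\le C(r^{2s-2}+r^{\alpha-1})\le Cr^{2s-2}$. Together with \eqref{mean}, this gives
$$|(H_r*\dv v)(t_0,x_0)|\le C\big(r^\beta/\tau+r^{s+\beta-1}+\tau r^{2s-2}\big)\le Cr^{s'-1},\qquad s'=s+\beta/2<1.$$
By \eqref{LP}, locally $|v_j|\le Cr_j^{s'}$ and $|Dv_j|\le Cr_j^{s'-1}$ for large $j$. The continuous fields $\chi_{r_j}*v=-\nabla(\chi_{r_j}*u)$ thus converge locally uniformly, and their limit is $v$. Finally $\sum_j\min(r_j^{s'},r_j^{s'-1}|x-y|)\le C|x-y|^{s'}$, which proves \eqref{boot}.
\end{proof}

\subsection{Avoiding the Vacuum}

Put $\theta=(1-\alpha)/2$. The first lemma is a version of Mather's shortening lemma (see \cite{Mat} and \cite[Chapter 8]{Vil}).

\begin{lemma}\label{L:short}
Let $I\subset(0,1)$ be compact. There is $C$ such that, for $t\in I$ and small $r$, any two best responses with $|\gamma_t-\gamma'_t|\le r$ satisfy $|\dot\gamma_t-\dot\gamma'_t|\le Cr^{1-\theta}$.
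\end{lemma}

\begin{proof}
Let $z=\gamma'-\gamma$ and $\tau=r^\theta$, so that $\tau^2r^\alpha=r$. Put
$$\nu=\tau|\dot z_t|/r,\qquad Z=1+\max_{[t-\tau,t+\tau]}|z|/r,\qquad z_\pm=z_{t\pm\tau}.$$
We must bound $\nu$. The Euler--Lagrange equation gives $|\ddot z|\le C(rZ)^\alpha$ on $[t-\tau,t+\tau]$. Hence $|z_{t+h}-h\dot z_t|\le CrZ^\alpha$ for $|h|\le\tau$. It follows that $Z\le\nu+CZ^\alpha$, so $Z\le C(1+\nu)$, and
\begin{equation}\label{cross}
z_-\cdot z_+\le r^2\big(-\nu^2+C(1+\nu)^{1+\alpha}\big).
\end{equation}
Let $y$ be the continuous path which is $0$ before $t-\tau$, equal to $z$ after $t+\tau$, and affine in between. Replace $\gamma,\gamma'$ by $\gamma+y,\gamma'-y$. This keeps the initial points and exchanges the tails, so the sum of the two costs changes only on $[t-\tau,t+\tau]$. Its kinetic part changes by
$$\int_{t-\tau}^{t+\tau}\big(|\dot y|^2-\dot z\cdot\dot y\big)=\frac{z_-\cdot z_+}{2\tau}.$$
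Its potential part changes by at most $C\tau(rZ)^{1+\alpha}$, since the first-order terms cancel. By optimality the total change is nonnegative, so $z_-\cdot z_+\ge-Cr^2(1+\nu)^{1+\alpha}$. With \eqref{cross} we get $\nu^2\le C(1+\nu)^{1+\alpha}$, and hence $\nu\le C$.
\end{proof}

\begin{lemma}\label{L:vac}
If $\alpha+2\beta\ge1$, then $\eta$-almost every path satisfies $m(t,\gamma_t)>0$ for all $t\in[0,1)$.
\end{lemma}

\begin{proof}
Clearly $m(0,\gamma_0)>0$ almost surely. Let $\gamma$ be a best response with $m(t_0,\gamma_{t_0})=0$ for some $t_0\in(0,1)$. For small $r$ put
$$\mu(t)=(\chi_r*m)(t,\gamma_t)=\int\chi_r(\gamma_t-\gamma'_t)\,\d\eta(\gamma').$$
For $t$ near $t_0$, Lemma \ref{L:short} gives
$$|\dot\mu|\le Cr^{-d-\theta}\int_{B(\gamma_t,r)}m(t,x)\,\d x\le Cr^{-\theta}(\mu+r^\beta).$$
Since $\mu(t_0)\le Cr^\beta$, Gronwall's lemma yields $\mu(t)\le Cr^\beta$ for $|t-t_0|\le r^\theta$. Taking $r^\theta=|t-t_0|$ and using $\beta\ge\theta$, we find
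$$m(t,\gamma_t)\le C|t-t_0|^{\beta/\theta}\le C|t-t_0|.$$
Thus $\int_0^1\d t/m(t,\gamma_t)=\infty$. But
$$\int_V\int_0^1\frac{\d t}{m(t,\gamma_t)}\,\d\eta(\gamma)=\big|\{(t,x)\in[0,1]\times\Omega:m(t,x)>0\}\big|,$$
which is finite because $m_0$ has compact support and speeds are bounded. So such paths form a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:pure}]
In both cases $\alpha+3\beta\ge1$. By Lemma \ref{L:reg}, $(\mathbf H_\sigma)$ holds in $O$ with $\sigma=(2+\alpha)/3$, and $\sigma+\beta\ge1$.

Let $\gamma$ be a best response whose graph over $[0,1)$ lies in $O$, and let $\gamma'$ be any best response of the same player. Let $[0,t_*]$ be the largest initial interval on which they agree. If $t_*<1$, both graphs lie in $O$ near $t_*$, where both paths are trajectories of $v$ by \eqref{feedback}. Theorem \ref{T:ode} then contradicts the maximality of $t_*$. Hence $\gamma'=\gamma$.

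This applies to $\eta$-almost every $\gamma$, by assumption in case (a) and by Lemma \ref{L:vac} in case (b). So almost every player has a unique best response, and the conditional laws of $\eta$ given $\gamma_0$ are Dirac masses.
\end{proof}

\section{Games without Pure Equilibria}

\subsection{From Flows to Games}

\begin{definition}
A pair $(\varphi,m)$ of compactly supported functions on $[0,1]\times\Omega$ is an admissible flow if:
\begin{itemize}
\item $\varphi$ is $C^1$ and vanishes at $t=0$ and $t=1$;
\item $\varphi$, $\partial_t\varphi$ and $|\nabla\varphi|^2$ are bounded in $\|\cdot\|_{1,\alpha}$, uniformly in time;
\item $m\ge0$ is continuous, is bounded in $C^\beta$, and solves \eqref{CE} with $v=\nabla\varphi$.
\end{itemize}
A representation of a flow of mass one is a measure $\eta\in\mes(V)$ which is concentrated on trajectories of $\nabla\varphi$ and has marginals $e_t\sharp\eta=m_t:=m(t,x)\,\d x$.
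\end{definition}

Representations exist by the superposition principle \cite[Theorem 8.2.1]{AGS}: a weakly continuous curve of probability measures which solves \eqref{CE} with a bounded Borel field is the curve of marginals of a probability measure on integral curves of that field.

\begin{lemma}\label{L:game}
For every admissible flow of mass one there is a monotone game satisfying $(*)$ whose equilibria are exactly the representations of the flow.
\end{lemma}

\begin{proof}
Let $K$ be a Gaussian, periodised if $\Omega=\T^d$. Its Fourier transform is positive. Take the initial distribution of the flow, $g=0$, and
$$f(t,x,\mu)=F(t,x)+K*(\mu-m_t)(x),\qquad F=\partial_t\varphi+\tfrac12|\nabla\varphi|^2.$$
This game is monotone and satisfies $(*)$. As $\varphi$ vanishes at $t=0$ and $t=1$,
\begin{equation}\label{square}
J(\gamma,\eta)=\int_0^1\Big(\tfrac12|\dot\gamma_t-\nabla\varphi(t,\gamma_t)|^2+K*(e_t\sharp\eta-m_t)(\gamma_t)\Big)\d t.
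\end{equation}
So every representation $\tilde\eta$ is an equilibrium. Conversely, let $\eta$ be an equilibrium and put $\nu_t=e_t\sharp\eta-m_t$. Since $\eta$ and $\tilde\eta$ have the same initial marginal,
$$0\ge\int J(\cdot,\eta)\,\d(\eta-\tilde\eta)=\frac12\int_V\int_0^1|\dot\gamma_t-\nabla\varphi(t,\gamma_t)|^2\,\d t\,\d\eta+\int_0^1\!\!\int K*\nu_t\,\d\nu_t\,\d t.$$
Both terms are nonnegative, so both vanish, and $\eta$ is a representation.
\end{proof}

\subsection{Positive Densities}

A compression wave of amplitude $\delta$ moves each particle by about $\delta^2/2$ wavelengths per period. By modulating the amplitude in the transverse direction, we obtain a shear while keeping the density almost constant.

\begin{lemma}\label{L:wave}
There are constants $\kappa_0,C>0$ with the following property. Let $p\in C^\infty(\T)$, let $N\ge2$ be an integer, and define $\delta\in(0,1)$ by $\sqrt{1-\delta^2}=1-1/N$. Suppose that $\kappa:=\delta\|p\|_{C^5}\le\kappa_0$. Then there is a smooth admissible flow on $\T^2$, with $\varphi=0$ and $m=1$ near $t=0$ and $t=1$, such that
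$$\|m-1\|_{C^1}\le C\kappa,\qquad\|\varphi\|_{C^3}\le CN\kappa,\qquad\|\partial_t\varphi\|_{C^2}\le CN^2\kappa.$$
Its time-one map $S$, lifted to $\R^2$, satisfies $|S(x,y)-(x+c,y)|\le C\kappa$ whenever $p\equiv c\in\{0,1\}$ on $[y-C\kappa,y+C\kappa]$.
\end{lemma}

\begin{proof}
\emph{A steady density.} Put $\Phi(x,y)=\frac{\delta}{2\pi}p(y)\sin2\pi x$ and $w=(1,0)+\nabla\Phi$. The slope $G=w_2/w_1$ is periodic, odd in $x$, and $\|G\|_{C^4}\le C\kappa$. Let $Y(x,y_0)$ solve $\partial_xY=G(x,Y)$ with $Y(0,y_0)=y_0$. Then $Y$ is even in $x$. In particular $Y(-\frac12,y_0)=Y(\frac12,y_0)$, so $Y$ is $1$-periodic in $x$.

Let $\psi(x,\cdot)$ be the inverse of $Y(x,\cdot)$. Then $\psi-y$ is periodic, $\|\psi-y\|_{C^4}\le C\kappa$, and $\partial_x\psi+G\partial_y\psi=0$. The function $M=\partial_y\psi/w_1$ thus satisfies $Mw=(\partial_y\psi,-\partial_x\psi)$. After dividing $M$ by its mean,
$$\dv(Mw)=0,\qquad\int_{\T^2}M=1,\qquad\|M-1\|_{C^3}\le C\kappa.$$

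\emph{Switching on and off.} On $[0,\frac13]$ we deform the density $1$ into $M$ by Moser's method \cite{Mos}. For $\rho\in[0,1]$ put $M_\rho=1+\rho(M-1)$, and let $h_\rho$ be the zero-mean solution of $\dv(M_\rho\nabla h_\rho)=1-M$. Schauder estimates for this equation and for its derivative in $\rho$ give $\|h_\rho\|_{C^3}+\|\partial_\rho h_\rho\|_{C^3}\le C\kappa$. Let $\rho(t)$ be a fixed smooth function rising from $0$ to $1$, constant near the ends of the interval. Take $m=M_{\rho(t)}$ and $\varphi=\dot\rho(t)h_{\rho(t)}$. On $[\frac23,1]$ we run this flow backwards. These two phases move each point by at most $C\kappa$.

\emph{The wave.} On $[\frac13,\frac23]$ let $\xi(t)$ rise smoothly from $0$ to $N$, constant near the ends, with $|\dot\xi|+|\ddot\xi|\le CN$. Take
$$m=M(x-\xi,y),\qquad\varphi=-\dot\xi\,\Phi(x-\xi,y).$$
Then $\partial_tm+\dv(m\nabla\varphi)=-\dot\xi\,\dv(Mw)(x-\xi,y)=0$. The density equals $M$ at both ends, and the stated bounds hold.

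In a strip where $p\equiv0$, nothing moves. In a strip where $p\equiv1$, the coordinate $y$ is constant and $X=x-\xi$ solves $\d X/\d\xi=-(1+\delta\cos2\pi X)$. Since
$$\int_0^1\frac{\d X}{1+\delta\cos2\pi X}=\frac1{\sqrt{1-\delta^2}}=\frac N{N-1},$$
$X$ decreases by exactly $N-1$. So $x$ increases by exactly $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:mixed}(a)]
\emph{The flow.} Fix $b$ with $\beta<b<(1-\alpha)/3$. Let $n_1=2$ and $n_{k+1}=2k^2n_k$, so that $n_k$ grows faster than every power of $k$. Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. Choose $p_k\in C^\infty(\T)$ with $\|p_k\|_{C^5}\le Ck^{20}$ and
$$p_k(y)=\tfrac12\big(1-(-1)^{\lfloor2k^2y\rfloor}\big)\quad\text{if }\dist(2k^2y,\Z)\ge k^{-2}.$$
For $k\ge k_0$, with $k_0$ large, Lemma \ref{L:wave} applies to $p_k$ and $N_k=\lceil n_k^{2b}\rceil$, with $\kappa_k\le Ck^{20}n_k^{-b}$. Call the resulting flow $(\varphi^k,m^k)$. Put $t_k=1/k$ and $\tau_k=t_k-t_{k+1}$. For $t\in[t_{k+1},t_k]$ define
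$$(\varphi,m)(t,x)=\Big(\frac{\varphi^k}{n_k^2\tau_k},\,m^k\Big)\Big(\frac{t-t_{k+1}}{\tau_k},\,n_kx_{i(k)},\,n_kx_{i(k+1)}\Big).$$
Set $(\varphi,m)=(0,1)$ for $t=0$ and for $t\ge t_{k_0}$. On $[t_{k+1},t_k]$, scaling and interpolation give, for any $\sigma\in(0,1)$,
\begin{equation}\label{est}
\begin{gathered}
\|m-1\|_{C^\beta}\le k^Cn_k^{\beta-b},\qquad\|\nabla\varphi\|_{C^\sigma}\le k^Cn_k^{\sigma+b-1},\\
\|\varphi\|_{1,\alpha}+\|\partial_t\varphi\|_{1,\alpha}+\big\||\nabla\varphi|^2\big\|_{1,\alpha}\le k^Cn_k^{\alpha+3b-1}.
\end{gathered}
\end{equation}
The first and third bounds tend to zero. So the flow is admissible, and $\frac12\le m\le2$ if $k_0$ is large. The field is smooth for $t>0$, so a trajectory is determined by its endpoint $\gamma_1$. Hence there is exactly one representation $\eta$. By Lemma \ref{L:game}, it remains to find $\Theta$.

\emph{The random sign.} On $\T^d$ put
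$$s_k(x)=(-1)^{\lfloor n_kx_{i(k)}\rfloor},\qquad\Theta_k=s_1s_2\cdots s_k.$$
Let $S_k$ be the flow map from time $t_{k+1}$ to time $t_k$. Outside a set of measure $O(k^{-2})$, a point $x$ satisfies
\begin{gather*}
\dist(n_{k+1}x_{i(k+1)},\Z)\ge2k^{-2},\qquad\dist(n_kx_{i(k)},\Z)\ge k^{-2},\\
\dist(n_jx_{i(j)},\Z)>2n_j/n_k\quad\text{for all }j<k.
\end{gather*}
Let $k$ be large. By the first condition and Lemma \ref{L:wave}, $S_k$ translates $x$ by $(1-s_{k+1}(x))/(2n_k)$ in the direction $i(k)$, up to an error $C\kappa_k/n_k$. The second condition then gives $s_k(S_kx)=s_k(x)s_{k+1}(x)$. The third gives $s_j(S_kx)=s_j(x)$ for $j<k$. Therefore $\Theta_k(S_kx)=\Theta_{k+1}(x)$.

Under $\eta$ each $\gamma_{t_k}$ is uniform. By the Borel--Cantelli lemma, $\Theta_k(\gamma_{t_k})$ is almost surely constant for large $k$. Let $\Theta(\gamma)$ be its limit. For a continuous function $h$,
$$\E_\eta[\Theta\,h(\gamma_0)]=\lim_k\E_\eta[\Theta_k(\gamma_{t_k})h(\gamma_{t_k})]=\lim_k\int_{\T^d}\Theta_kh\,\d x=0,$$
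because $\Theta_k$ has zero mean on each cube of the grid of side $2/n_k$. Thus $\E_\eta[\Theta\mid\gamma_0]=0$.
\end{proof}

\begin{remark}
Theorem \ref{T:ode} is sharp for $d\ge2$. If $\sigma+\beta<1$, repeat the construction with $\beta<b<1-\sigma$. The first line of \eqref{est} gives $(\mathbf H_\sigma)$. The sign $\Theta$ shows that at least two trajectories start from almost every point.
\end{remark}

\begin{remark}
The example also concerns the Monge problem. Let $c(x,y)$ be the least value of $\int_0^1(\frac12|\dot\gamma|^2+F)\,\d t$ over paths from $x$ to $y$. As in \eqref{square}, $c\ge0$, with equality exactly when a trajectory joins $x$ to $y$. So the only optimal plan from the uniform measure to itself is the law of $(\gamma_0,\gamma_1)$. It is not induced by a map, since $\gamma_1$ determines $\Theta$. Hence the existence of optimal maps in \cite{BB} does not extend to potentials which are only $C^{1,\alpha}$ in space, for any $\alpha<1$.
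\end{remark}

\subsection{Densities with Vacuum}

When the density may vanish, pieces of the population can be moved rigidly around each other, somewhat like the cubes in \cite{Kum}. A piece of size $h$ must have density $O(h^\beta)$, so only a small fraction of the population can be cut into small pieces at any one time. The players will therefore take turns.

Fix an even probability density $\varrho$ on $\R$ which is smooth and positive on $(-1,1)$, vanishes outside, and equals $1-|x|$ near the ends of that interval. A \emph{blob} is a function $c\prod_i\varrho((x_i-x_i^0)/\ell)$ with $c,\ell>0$. A point of the blob has \emph{quantile coordinates} $q_i=\int_{-1}^{(x_i-x_i^0)/\ell}\varrho$. A \emph{configuration} is a finite sum of blobs with disjoint supports.

A blob can be translated or dilated, keeping its mass and quantile coordinates, by a smooth potential which is quadratic near that blob and zero near the others. Since $d\ge2$, such moves bring the blobs of a configuration in an open cube to any prescribed disjoint positions and sizes in that cube: shrink them, move their centres without collision, and dilate them. We need one further move, which is constructed in the Appendix.

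\begin{lemma}\label{L:split}
Given a blob and a neighbourhood of its support, there is an admissible flow supported in that neighbourhood, at rest near $t=0$ and $t=1$, which turns the blob into a configuration of $2^d$ blobs of equal mass indexed by $\{0,1\}^d$. For almost every $q$, the point with quantile coordinates $q$ has a unique trajectory. This trajectory ends in the blob of index $\lfloor2q\rfloor$, with quantile coordinates $2q-\lfloor2q\rfloor$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:mixed}(b)]
Fix $b$ with $\beta<b<(1-\alpha)/2$. Let $L$ be a large power of $2$, and let $D$ be the power of $2^d$ with $L^b\le D<2^dL^b$. Put $h=1/(2L)$, $\tau=1/(2D+1)$ and $\lambda=2^d/D$. For $L$ large,
\begin{equation}\label{ratios}
\lambda h^{-\beta}<1,\qquad h^{1-\alpha}\tau^{-2}<1.
\end{equation}
Let $\bar m$ be a configuration in $Q=(0,1)^d$ of two blobs of mass $\frac12$, marked $+$ and $-$. Divide $[0,1]$ into $2D+1$ intervals of length $\tau$, and call the $D$ even-numbered ones \emph{slots}. Divide $[\frac14,\frac34]^d$ into $L^d$ cubes of side $h$. A \emph{cell} is the product of a slot and one of these cubes.

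\emph{The basic flow.} Using the moves above, we build an admissible flow $(\varphi^0,m^0)$ from $\bar m$ to $\bar m$, with $\varphi^0$ compactly supported in $(0,1)\times Q$.
\begin{enumerate}[(i)]
\item Before the first slot, split each of the two blobs into $DL^d$ fragments by iterating Lemma \ref{L:split}. Group the fragments into pairs \emph{whose two members come from the same blob}. Mark the members of each pair $+$ and $-$, and assign the $DL^d$ pairs bijectively to the cells.
\item During each slot the flow is at rest. Each cell of that slot contains its pair, arranged as a copy of $\bar m$, marks included, with lengths multiplied by $h$ and density by $\lambda$. The masses agree, since $\lambda h^d=1/(DL^d)$. All other fragments wait outside $[\frac14,\frac34]^d$. Between slots the fragments are only translated and dilated.
\item After the last slot, merge all fragments marked $+$ into the blob $+$ of $\bar m$, and all those marked $-$ into the blob $-$, by running the splitting backwards.
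\end{enumerate}

\emph{Iteration.} To define $(\varphi^k,m^k)$, replace the state of rest in each cell of the basic flow by $(h^2\tau^{-1}\varphi^{k-1},\lambda m^{k-1})$, with variables rescaled to that cell. This produces nested cells of generations $k=1,2,\dots$, of side $h^k$ and duration $\tau^k$. We call $[0,1]\times Q$ the cell of generation $0$.

The differences $\varphi^k-\varphi^{k-1}$ and $m^k-m^{k-1}$ consist of rescaled copies of $\varphi^0$ and $m^0-\bar m$, one in each cell of generation $k$, with disjoint supports. Hence $\|m^k-m^{k-1}\|_{C^\beta}\le C(\lambda h^{-\beta})^k$. Likewise, the three norms in the definition of admissibility are at most $C(h^{1-\alpha}\tau^{-2})^k$ for $\varphi^k-\varphi^{k-1}$. At any given time, at most one of $\varphi^0,\varphi^1-\varphi^0,\varphi^2-\varphi^1,\dots$ is nonzero, so $|\nabla\varphi^k|^2$ contains no cross terms. By \eqref{ratios}, the flows converge to an admissible flow $(\varphi,m)$. In each cell it is a rescaled copy of itself, and its velocity vanishes near the lateral boundary of the cell.

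\emph{The random sign.} Let $\eta$ be any representation. Its marginals are absolutely continuous, so almost every path avoids the null sets of Lemma \ref{L:split} at each of the countably many splittings and mergers. After a splitting, such a path stays in its fragment until the slot of that fragment. It cannot leave the cell during the slot. At the end of the slot it lies in one of the two blobs of the cell, and it stays in that blob until the merger. So it passes through exactly one cell $\mathcal C_k$ of each generation $k$.

By (iii), the mark of the blob in which the path leaves $\mathcal C_k$ does not depend on $k$. Call it $\Theta$. The two blobs of a cell have equal mass, so $\E_\eta[\Theta\mid\mathcal C_k]=0$. Since $\mathcal C_k$ determines the earlier cells, martingale convergence gives $\E_\eta[\Theta\mid(\mathcal C_k)_{k\ge0}]=0$.

By (i), the cell $\mathcal C_{k+1}$ determines the blob in which the path \emph{enters} $\mathcal C_k$. By Lemma \ref{L:split}, the sequence of these blobs determines the initial blob and all binary digits of the quantile coordinates of $\gamma_0$. So $\gamma_0$ is almost surely a function of $(\mathcal C_k)_{k\ge0}$, and $\E_\eta[\Theta\mid\gamma_0]=0$. Lemma \ref{L:game} completes the proof.
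\end{proof}

\begin{remark}
The couplings in \cite{Had} do not depend explicitly on time. If monotonicity is not required, we can remove this dependence by using half of the players as a clock. Take the flow just constructed, a large $R$, and a smooth probability density $\nu$ supported in the unit ball around $(3R,0,\dots,0)$. Let $\omega(x_1)$ be a translate of a fixed smooth cutoff, equal to $1$ for $x_1\le R$ and to $0$ for $x_1\ge R+1$. Let $c(x_1)$ be smooth, bounded and $1$-Lipschitz, with $c=0$ for $x_1\le R$ and $c'=1$ on $[2R,4R]$. Let $t(\mu)$ be the projection of $2\int c\,\d\mu-\int c\,\d\nu$ onto $[0,1]$. Consider the initial density $\frac12(m(0,\cdot)+\nu)$ and the couplings
$$g=-c,\qquad f(x,\mu)=\omega(x_1)\big[F(t(\mu),x)+K*(2\omega\mu-m_{t(\mu)})(x)\big].$$
Optimal speeds are bounded independently of $R$. So the first half of the players stays in $\{x_1<R\}$, while the second stays in $\{2R<x_1<4R\}$ and moves with velocity $(1,0,\dots,0)$. At any equilibrium, therefore, $t(e_t\sharp\eta)=t$, and the first half plays an equilibrium of the game of Theorem \ref{T:mixed}(b). Thus this game has no pure equilibrium, although it satisfies the assumptions of \cite[Section 5.1]{Had} and its initial density is Lipschitz. The velocity constraint imposed there plays no role, as it is chosen to admit all unconstrained minimisers.
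\end{remark}

\subsection{Consequences for Learning}

Fictitious play and online mirror descent, as defined in \cite{Had}, produce profiles $\Psi_n$, and their convergence is expressed through the distributions $\Psi_n\sharp m_0$. Our theorems tell when convergence of the distributions means that the individual players settle down.

\begin{corollary}
Let $\Psi_n$ be profiles such that $\Psi_n\sharp m_0$ converges weakly to an equilibrium $\eta$. Under the assumptions of Theorem \ref{T:pure}, $\Psi_n$ converges in $m_0$-measure to an equilibrium profile. In the games of Theorem \ref{T:mixed}, no subsequence of $(\Psi_n)$ converges in $m_0$-measure.
\end{corollary}

\begin{proof}
In the first case $\eta=\Psi\sharp m_0$. Given $\varepsilon>0$, Lusin's theorem provides a closed set $E$ with $m_0(E)>1-\varepsilon$ on which $\Psi$ is continuous. The set $\{\gamma:\gamma_0\in E,\ \d_V(\gamma,\Psi(\gamma_0))\ge\varepsilon\}$ is closed and $\eta$-null. Weak convergence then gives $\limsup_nm_0\{\d_V(\Psi_n,\Psi)\ge\varepsilon\}\le\varepsilon$. In the second case, a subsequential limit $\Psi$ would satisfy $\eta=\Psi\sharp m_0$, so $\eta$ would be pure.
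\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{L:split}]
We first split $\varrho$ in dimension one. Put $m_*(x)=\frac12(\varrho(x-1)+\varrho(x+1))$, and choose $c\in(0,\frac12)$ with $m_*(x)=|x|/2$ for $|x|\le2c$. Let $P$ be smooth, even and positive, with $P(y)=|y|$ for $|y|\ge1$ and $\int_0^1P=\frac12$. Then $\int_0^1(P-yP')\,\d y=0$. So
$$W(y)=-\frac1{P(y)}\int_0^y\big(P(s)-sP'(s)\big)\d s$$
is smooth, odd and supported in $[-1,1]$. Let $\Phi$ be its compactly supported primitive. Put $a(t)=ce^{1-1/|t|}$ for $0<|t|\le1$.

For $-1\le t<0$ we close a neck. Take
$$\varphi=a\dot a\,\Phi(x/a),\qquad m=\begin{cases}\frac a2P(x/a)&\text{if }|x|\le a,\\ m_*(x)&\text{otherwise.}\end{cases}$$
Equation \eqref{CE} follows from $(PW)'=-(P-yP')$. At $t=0$ take $(\varphi,m)=(0,m_*)$.

For $0<t\le1$ we separate the two halves. Let $m=m_*(|x|-a)$ for $|x|\ge a$, and $m=0$ otherwise. Let $\varphi$ be $a\dot aP(x/a)$ times a fixed cutoff equal to $1$ on $[-4,4]$. The velocity is $\pm\dot a$ on the two halves, so \eqref{CE} holds again.

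In both phases $m$ is uniformly Lipschitz in $x$, and
$$\|\varphi\|_{1,\alpha}+\|\partial_t\varphi\|_{1,\alpha}+\|(\partial_x\varphi)^2\|_{1,\alpha}\le C\big(a^{-\alpha}(|\dot a|+|\ddot a|)+a^{-1-\alpha}\dot a^2\big)\le Ct^{-4}a^{1-\alpha},$$
which tends to zero as $t\to0$.

We precede these phases by a smooth flow from $\varrho$ to $m(-1,\cdot)$. Both densities are smooth and positive inside their supports and linear near the ends. So the increasing map which transports one to the other is affine near $\pm1$, and it extends to a smooth diffeomorphism of $\R$. Its linear interpolation with the identity is generated by a smooth velocity. We take a primitive of this velocity and cut it off away from the support of the density.

A smooth change of time $\vartheta$ replaces $\varphi$ by $\dot\vartheta(t)\varphi(\vartheta(t),x)$ and keeps the three norms bounded. We use such changes to join the pieces into an admissible flow on $[0,1]$ which is at rest near both ends. Its velocity is smooth except at the single space-time point where the neck closes. For $q\in(0,1)\setminus\{\frac12\}$, the $q$-quantile of $m(t,\cdot)$ is a trajectory which avoids that point. It is therefore the only trajectory with its initial position, and it ends where the lemma states.

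In dimension $d$, take the density $\prod_im(t,x_i)$ and the potential
$$\Big(\prod_i\omega(x_i)\Big)\Big(\sum_i\varphi(t,x_i)\Big),$$
where $\omega\in C_c^\infty(\R)$ equals $1$ near an interval containing the spatial supports of $\varphi$ and $m$. The gradients of the two factors are orthogonal, since $\omega'\,\partial_x\varphi=0$. So the squared gradient of the product is bounded in $\|\cdot\|_{1,\alpha}$, and the flow is admissible. Near the support of the density it acts on each coordinate separately, which gives the statement on trajectories. Finally, to remain in the given neighbourhood, first shrink the blob and then use a rescaled copy of this flow.
\end{proof}

\end{document}
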